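# Bounded Peaks: Analysis of Non-Monotone Resources for Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Ngo, Carbonneaux, and Hoffmann proved the expected potential method sound for monotone resources such as time. They conjectured that it also works for resources such as memory, which can be released. We show that their rules are unsound for the expected peak usage of such a resource, and we repair them. The new potentials depend on the program state and on a weight $t\in[0,1]$. They bound the expectation and the tails of the peak for programs with finite sampling, non-determinism, recursion, and costs of either sign. No assumption on termination or on the size of updates is needed. The original soundness theorem is the case of non-negative costs and potentials that are constant in $t$.

We also prove a converse, relative to arbitrary base functions on states and arbitrary sets of procedure specifications. For programs that never release more than they have acquired, potentials of degree $k\ge2$ in $t$ certify the expected peak up to a factor $1+O(1/k)$, with a constant that is independent of the program. The rate $1/k$ is optimal for this system, and degree one achieves no constant factor.

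## 1 Introduction

Resource bound analysis for probabilistic programs has mostly studied the total cost of an execution. The expected potential method of Ngo, Carbonneaux, and Hoffmann [1] bounds the expectation of this total with a compositional program logic whose derivations can be found by linear programming. Its soundness theorem assumes that every `tick(q)` has $q\ge0$. The authors conjecture that the technique extends to non-monotone resources like memory.

For memory, the relevant quantity is the *peak*, or high-water mark: the largest amount held at any moment. This is what the potential method bounds for deterministic programs [2], and it is how we read the conjecture. Consider the program *buffer* in Figure 1. It allocates or frees one cell at a time until the buffer is empty or has reached its capacity $n\ge2$.

```
x = 1; tick(1);
while (0 < x & x < n) {
  { x = x+1; tick(1) }  ⊕_{1/2}  { x = x-1; tick(-1) }
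}
```
**Figure 1.** The program *buffer*. A negative tick releases resources.

If negative ticks are admitted, the rules of [1] derive the bound $2$ for this program. Its expected peak is the harmonic number $h_n=1+\frac12+\dots+\frac1n$. Later analyses handle negative costs under side conditions [3, 4, 5], but their expectation bounds concern the net cost, which has mean $1$ here.

One can reduce the peak to a monotone cost by adding a variable for the running maximum. The potential then has to be a function of this unbounded, history-dependent variable. We show that a fixed number of functions of the *original* state suffices, up to any prescribed relative error, when usage stays non-negative. This number does not depend on the running time, the size of the costs, or the depth of the recursion.

This article contributes the following.

- We give a derivation system whose potentials take a weight $t\in[0,1]$ as an extra argument. Only the rules for ticks and for random commands differ from those of [1]. For given base and rewrite functions, inference is still a linear program.
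- We prove that derivations bound the expectation and the tails of the peak, for costs of either sign (Theorem 6.1). This contains the soundness theorem of [1].
- We prove relative completeness, with arbitrary base functions and procedure specifications (Theorem 7.1). Unrestricted dependence on $t$ gives the exact expected peak. If usage stays non-negative, polynomials of degree $k\ge2$ in $t$ lose a factor of at most $1+O(1/k)$. For other programs there is an additional additive term.
- We prove that the rate $1/k$ cannot be improved, that degree one is insufficient, and that the additive term cannot be dropped (Theorem 7.2).

To our knowledge, this is the first potential-based logic for expected peak usage with a precision guarantee that is uniform over programs.

## 2 Probabilistic programs

### 2.1 Syntax

We use the language of [1], except that $q$ may be any rational number:

$$
\begin{aligned}
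c ::={}& \mathsf{skip}\mid\mathsf{abort}\mid\mathsf{assert}\ e\mid\mathsf{tick}(q)\mid x=e\mid x=e\ \mathsf{bop}\ R\mid c_1\oplus_p c_2\\
\mid{}& \mathsf{if}\ e\ c_1\ \mathsf{else}\ c_2\mid\mathsf{if}\star c_1\ \mathsf{else}\ c_2\mid c_1;c_2\mid\mathsf{while}\ e\ c\mid\mathsf{call}\ P .
\end{aligned}
$$

A state $\sigma\in\Sigma$ maps variables to integers, and expressions are total. The procedure $P$ has body $\mathcal D(P)$.

Probabilistic branching and sampling are the *random commands*. Each has finitely many *branches* $c_i$ with probabilities $p_i$. The branches of a sampling are the assignments $x=e\ \mathsf{bop}\ v_i$, where $v_i$ ranges over the values of $R$. We discard branches of probability zero.

### 2.2 Cost semantics

Fix a function $f:\Sigma\to\mathbb R_{\ge0}$, the demand of whatever follows the program. A *configuration* $\kappa$ is either $\bot$ or a pair $(K,\sigma)$, where $K$ is a finite list of commands. A *move* is a finite list $(p_i,\kappa_i)_i$ of successors with their probabilities. The moves of $(c::K,\sigma)$ are as follows.

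| $c$ | Successors |
|---|---|
| $\mathsf{skip}$, $\mathsf{tick}(q)$ | $(K,\sigma)$ |
| $\mathsf{abort}$ | $\bot$ |
| $\mathsf{assert}\ e$ | $(K,\sigma)$ if $e$ holds, otherwise $\bot$ |
| $x=e$ | $(K,\sigma[e/x])$ |
| random command | $(c_i::K,\sigma)$ with probability $p_i$ |
| $\mathsf{if}\ e\ c_1\ \mathsf{else}\ c_2$ | $(c_1::K,\sigma)$ if $e$ holds, otherwise $(c_2::K,\sigma)$ |
| $\mathsf{if}\star c_1\ \mathsf{else}\ c_2$ | two moves, to $(c_1::K,\sigma)$ and to $(c_2::K,\sigma)$ |
| $c_1;c_2$ | $(c_1::c_2::K,\sigma)$ |
| $\mathsf{while}\ e\ c_1$ | $(c_1::c::K,\sigma)$ if $e$ holds, otherwise $(K,\sigma)$ |
| $\mathsf{call}\ P$ | $(\mathcal D(P)::K,\sigma)$ |

The final configurations $([\,],\sigma)$ move to $\bot$, and so does $\bot$. The *cost* $q(\kappa)$ is $q$ if the next command is $\mathsf{tick}(q)$. It is $f(\sigma)$ at $([\,],\sigma)$ and $0$ elsewhere. Thus every move has cost zero or has a single successor.

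A *scheduler* $S$ selects a move as a function of all earlier moves and outcomes. For a run $\kappa_0,\kappa_1,\dots$, the *usage* and the *peak* are

$$C_n=\sum_{j<n}q(\kappa_j),\qquad H=\sup_{n\ge0}C_n\in[0,\infty].$$

The *expected peak* and the *deficit* of a configuration are

$$\mathsf{peak}(\kappa)=\sup_S\mathbb E^S_\kappa[H],\qquad N(\kappa)=\sup_{S,\tau}\mathbb E^S_\kappa[-C_\tau],$$

where $\tau$ ranges over bounded stopping times. For $\kappa=([c],\sigma)$ we write $\mathsf{peak}(c,\sigma)$ and $N(c,\sigma)$. All examples use $f=0$.

Taking $\tau=0$ shows that $N\ge0$. If the usage never falls below $-b$, then $N\le b$. A program has *non-negative usage* from $\sigma$ if $C_n\ge0$ on all runs. This holds for any program that frees only what it has allocated, and it implies $N(c,\sigma)=0$.

If all ticks are non-negative, then $H$ is the sum of the ticks, plus the value of $f$ in the final state if one is reached. In that case $\mathsf{peak}(c,\sigma)$ is the expected cost computed by the transformer $\mathsf{ert}[c,\mathcal D](f)(\sigma)$ of [1], which builds on [6, 7].

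## 3 Expected peak bound analysis

### 3.1 Manual analysis of the buffer

At the loop head of *buffer*, the usage equals $x$. A symmetric random walk started at $1$ reaches $j$ before $0$ with probability $1/j$. Hence

$$\mathbb E[H]=\sum_{j=1}^n\mathbb P(H\ge j)=h_n .$$

### 3.2 Why the expected potential method fails

In [1], potentials are non-negative, a tick subtracts its cost, and a probabilistic branching averages the potentials of its branches.

Take the constant $1$ as the loop invariant of *buffer*. The allocating branch needs potential $2$ and the freeing branch needs potential $0$. Their average restores the invariant. With the first tick we obtain the bound $2$, but $h_n>2$ for $n\ge4$, and $h_n\to\infty$.

For each $n$, this program has bounded updates, non-negative usage, and a running time with exponential tails. Side conditions of these kinds therefore cannot rescue the rules. The cause is the gap between an expected maximum and the expected value at a stopping time, which is familiar from prophet inequalities [8].

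### 3.3 Weighted potentials

A tick contributes to the peak exactly when it is executed before the peak is attained. Let $t$ be the conditional probability, given the execution so far, that the peak still lies ahead. The expected contribution of $\mathsf{tick}(q)$ is then $qt$.

We do not know $t$, but we know how it can change. It may decrease at any time. At a random command it may split into values $t_i$ with $\sum_ip_it_i=t$. We therefore look for a potential $\Phi(\sigma,t)$ that pays for every such evolution.

For *buffer*, in the context $0\le x\le n$, take the invariant

$$I_x(t)=t+x\left(t-\tfrac12t^2\right)+4x\,(h_n-h_x).$$

The two branches need the potentials $I_{x+1}(t)+t$ and $I_{x-1}(t)-t$. Both are non-negative and non-decreasing in $t$. Evaluate them at the weights $t+d$ and $t-d$, respectively. The second difference of $xh_x$ is $1/x$, so $I_x(t)$ exceeds the average of these two values by

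$$\tfrac12xd^2+\tfrac2x-(2-t)d. \tag{1}$$

This is non-negative because $\frac12xd^2+\frac2x\ge2|d|$. The resulting bound is $1+I_1(1)=4h_n-\frac32$, which has the correct order of growth.

### 3.4 Limitations

Our completeness results are relative. They allow arbitrary sets of states as contexts and arbitrary real functions on states as base functions, and they accept every true inequality as a premise. For recursive programs they may use infinitely many specifications of one procedure. They do not say that a particular heuristic will find these ingredients. We have not implemented the system.

## 4 Derivation system for expected peak usage

### 4.1 Potential functions

An *annotation* $A=(\Gamma;\Phi)$ consists of a logical context $\Gamma\subseteq\Sigma$ and a function $\Phi:\Sigma\times[0,1]\to\mathbb R$. For every $\sigma\in\Gamma$, the function $\Phi(\sigma,\cdot)$ must be **non-negative and non-decreasing**. This requirement applies to every annotation in a derivation.

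The annotation has *degree $k$* if on $\Gamma$ it has the form

$$\Phi(\sigma,t)=b_0(\sigma)+b_1(\sigma)\,t+\dots+b_k(\sigma)\,t^k,$$

where any of the $b_j$ may vanish.

We write $(\Gamma;\Phi)\succeq(\Gamma';\Phi')$ if $\Gamma\subseteq\Gamma'$ and $\Phi\ge\Phi'$ on $\Gamma\times[0,1]$. The annotation $A\wedge e$ restricts the context to states satisfying $e$. The annotation $A[e/x]$ substitutes in both components, and $A+a$ adds the constant $a$ to the potential.

### 4.2 Judgements

Triples $\{A\}\,c\,\{A'\}$ are derived relative to a set $\Delta$ of procedure specifications $P:(A,A')$. The set is *valid* if, for each of its members, $\{A\}\,\mathcal D(P)\,\{A'\}$ is derivable relative to $\Delta$.

We write $\vdash\{A\}\,c\,\{A'\}$ if the triple is derivable relative to a valid $\Delta$. We write $\vdash_k$ if all annotations involved have degree $k$, including those that establish validity.

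A postcondition $(\Gamma';\Phi')$ *covers* $f$ if $\Phi'(\sigma,t)\ge t\,f(\sigma)$ on $\Gamma'\times[0,1]$. Every annotation covers $f=0$.

### 4.3 Inference rules

Two rules are new. In the second, $c$ is a random command with branches $c_i$ and probabilities $p_i$.

$$
\frac{\forall\sigma\in\Gamma,\ t\in[0,1].\quad\Phi(\sigma,t)\ge qt+\Phi'(\sigma,t)}{\{\Gamma;\Phi\}\ \mathsf{tick}(q)\ \{\Gamma;\Phi'\}}\ \text{(Tick)}
$$

$$
\frac{\forall i.\ \{\Gamma;\Phi_i\}\,c_i\,\{A'\}\qquad\forall\sigma\in\Gamma,\ t_i\in[0,1].\quad\Phi\big(\sigma,\sum_ip_it_i\big)\ge\sum_ip_i\,\Phi_i(\sigma,t_i)}{\{\Gamma;\Phi\}\ c\ \{A'\}}\ \text{(Prob)}
$$

The remaining rules are those of [1], stated for functions instead of coefficient vectors.

$$
\{A\}\,\mathsf{skip}\,\{A\}\qquad
\{\Gamma;0\}\,\mathsf{abort}\,\{A'\}\qquad
\{A\}\,\mathsf{assert}\ e\,\{A\wedge e\}\qquad
\{A[e/x]\}\,x=e\,\{A\}
$$

$$
\frac{\{A\wedge e\}\,c_1\,\{A'\}\quad\{A\wedge\neg e\}\,c_2\,\{A'\}}{\{A\}\,\mathsf{if}\ e\ c_1\ \mathsf{else}\ c_2\,\{A'\}}\ \text{(If)}\qquad
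\frac{\{A\}\,c_1\,\{A'\}\quad\{A\}\,c_2\,\{A'\}}{\{A\}\,\mathsf{if}\star c_1\ \mathsf{else}\ c_2\,\{A'\}}\ \text{(NonDet)}
$$

$$
\frac{\{A\}\,c_1\,\{A'\}\quad\{A'\}\,c_2\,\{A''\}}{\{A\}\,c_1;c_2\,\{A''\}}\ \text{(Seq)}\qquad
\frac{\{A\wedge e\}\,c\,\{A\}}{\{A\}\,\mathsf{while}\ e\ c\,\{A\wedge\neg e\}}\ \text{(Loop)}
$$

$$
\frac{P:(A,A')\in\Delta\quad a\ge0}{\{A+a\}\,\mathsf{call}\ P\,\{A'+a\}}\ \text{(Call)}\qquad
\frac{A\succeq A_0\quad\{A_0\}\,c\,\{A_0'\}\quad A_0'\succeq A'}{\{A\}\,c\,\{A'\}}\ \text{(Weaken)}
$$

For potentials that are constant in $t$, the rule Prob is ordinary averaging. Moreover, $q\ge qt$ when $q\ge0$. So every derivation of [1] for a program with non-negative ticks is a derivation of degree $0$.

## 5 Constraint generation and LP solving

Fix $k$ and finitely many base functions $b_j$. Give each annotation the template $\sum_j\sum_{l\le k}q_{jl}\,b_j(\sigma)\,t^l$ with unknown coefficients $q_{jl}$.

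Every quantitative premise then says that an expression, affine in the unknowns, is non-negative on a set $\Gamma\times[0,1]^r$. This includes the conditions $\Phi(\sigma,0)\ge0$ and $\partial_t\Phi\ge0$.

As in [1, 9], we can require each such expression to be a non-negative combination of given *rewrite functions*, which are known to be non-negative on that set. Comparing coefficients gives a linear program, and each solution is a derivation.

The only change is that rewrite functions may mention weights. For example, let $R_\pm=(xd\mp2)^2/(2x)$, which is non-negative for $x>0$. The premise (1) is discharged by the identity

$$\tfrac12xd^2+\tfrac2x-(2-t)d=(1-t)R_++\tfrac34\,tR_++\tfrac14\,tR_- .$$

## 6 Soundness of the analysis

**Theorem 6.1 (Soundness).** *Suppose that $\vdash\{\Gamma;\Phi\}\,c\,\{\Gamma';\Phi'\}$, that the postcondition covers $f$, and that $\sigma\in\Gamma$. Then every final state reachable from $([c],\sigma)$ lies in $\Gamma'$. For every scheduler and every random variable $Z$ on runs with values in $[0,1]$,*

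$$\mathbb E[Z\,H]\le\Phi\big(\sigma,\mathbb E[Z]\big).$$

*In particular, for every scheduler and every $0<t\le1$,*

$$\mathsf{peak}(c,\sigma)\le\Phi(\sigma,1)\qquad\text{and}\qquad\mathbb P\big(H>\Phi(\sigma,t)/t\big)<t .$$

*Proof.* We follow the derivation along the run and evaluate each potential at the weight described in Section 3.3. See Appendix A. ∎

To recover the soundness theorem of [1], take non-negative ticks, a derivation of degree $0$, and $f=\Phi'$ on $\Gamma'$. The values of $f$ outside $\Gamma'$ are irrelevant, since no run ends there.

## 7 Precision of the analysis

**Theorem 7.1 (Relative completeness).** *Let $c$ be a command, and let arbitrary annotations and specification sets be allowed.*

1. *Let $\Gamma$ be the set of states at which $\mathsf{peak}(c,\sigma)$ is finite. There is a derivation $\vdash\{\Gamma;\Phi\}\,c\,\{A'\}$, with $A'$ covering $f$, such that $\Phi(\sigma,1)=\mathsf{peak}(c,\sigma)$ on $\Gamma$.*

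2. *Let $k\ge2$, and let $\Gamma$ be the set of states at which $\mathsf{peak}(c,\sigma)$ and $N(c,\sigma)$ are finite. There is a derivation $\vdash_k\{\Gamma;\Phi\}\,c\,\{A'\}$, with $A'$ covering $f$, such that on $\Gamma$*

$$\Phi(\sigma,1)\le\Big(1+\frac Ck\Big)\mathsf{peak}(c,\sigma)+\frac Ck\,N(c,\sigma).$$

*Here $C$ is an absolute constant. The last term vanishes if the usage is non-negative. For $k=2$ one can achieve $\Phi(\sigma,1)\le24\,\mathsf{peak}(c,\sigma)+12\,N(c,\sigma)$.*

*Proof.* See Appendices B and C. ∎

Part 2 does not follow from Part 1 by approximating each potential separately. The approximations would violate the premises slightly, and a loop would repeat the error an unbounded number of times. Instead, we construct one linear operator that produces polynomials and preserves the premise of Prob exactly. Its only error arises at ticks, and this error telescopes into the deficit.

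The next theorem shows that Part 2 is sharp in three respects. By the *bound* of a derivation we mean $\Phi(\sigma,1)$, where $(\Gamma;\Phi)$ is its precondition and $\sigma\in\Gamma$.

**Theorem 7.2 (Lower bounds).**

1. *There are a constant $c_*>0$ and a loop-free program, with non-negative usage and expected peak $\frac34$, for which every derivation of degree $k\ge1$ has bound at least $\frac34+c_*/k$.*
2. *Every derivation of degree $1$ for the program buffer has bound at least $(n+1)/2$ at states with $n\ge2$, whereas the expected peak is $h_n$.*
3. *For every rational $0<\varepsilon\le\frac12$ there is a loop-free program, with expected peak $\varepsilon^2$ and deficit at most $1$, for which every derivation of degree $k\ge1$ has bound at least $\varepsilon/(2k^2)$.*

*Proof.* See Appendix D. ∎

For programs with non-negative usage and finite expected peak, the best approximation factor of the degree-$k$ system is therefore infinite for $k\le1$ and $1+\Theta(1/k)$ for $k\ge2$.

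## 8 Related work

**Resource bound analysis.** Automatic amortized analysis began with heap bounds for deterministic programs [2]. Our rules extend those of [1], which in turn use the rewrite functions of [9] and the expected runtime calculus of [6, 7]. That calculus already has complete invariant rules for monotone costs, and Batz et al. [10] extend it to amortized expected runtimes.

**Analysis of probabilistic programs.** The closest work on negative costs concerns the net cost of a run. P. Wang et al. [3] allow both signs under bounded updates and a concentration condition on the running time. D. Wang, Hoffmann, and Reps [4] give logics for signed cost accumulators and their moments, based on an extended optional stopping theorem. Our annotation of continuations in Appendix A follows theirs. Chatterjee et al. [5] relax the restrictions on updates and derive tail bounds for the total cost. As Section 3.2 shows, a bound on the expected net cost can be smaller than the expected peak by an unbounded factor.

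Brázdil, Esparza, and Kiefer [11] study the distribution and the expectation of the maximal stack height of probabilistic pushdown automata. Their model has finite data, and they obtain algorithms. Zhou, Wang, and Reps [12] analyze maxima of independent costs in finite cost expressions, whereas the prefix sums that form a peak are dependent.

**Maxima and risk measures.** Augmenting the state by the running maximum is an established way to treat maximum costs in Markov decision processes [13, 14].

The splitting of the weight in Prob is the decomposition of conditional value-at-risk due to Pflug and Pichler [15]. Chow et al. [16] use it for discounted total costs and interpolate in the risk level, with an error bound that diverges as the discount factor tends to one. The exact potential in Theorem 7.1(1) is the minimization formula of Rockafellar and Uryasev [17], applied to the peak. For $Z=1$, the weight in our soundness proof is the Azéma supermartingale [18] of the time of the peak. Formula (6) below is a distortion integral [19], and Appendix C uses a classical Jackson kernel [20].

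Our main additions to these ideas are the logic for peaks, the jointly concave polynomial kernel of Lemma B.2, and the matching upper and lower bounds on precision.

## 9 Conclusion

The expected potential method does not bound expected peaks as it stands. It does so once potentials depend on a weight in $[0,1]$. Relative to the choice of base functions and specifications, polynomials of degree $\Theta(1/\varepsilon)$ in the weight are necessary and sufficient to guarantee relative error $\varepsilon$ on programs with non-negative usage. It remains open how to select base and rewrite functions automatically, and whether finitely many specifications per recursive procedure can give a similar guarantee.

## A Proof of the soundness

Fix a valid $\Delta$ and a postcondition $A_{\rm fin}=(\Gamma';\Phi')$ that covers $f$.

**Lemma A.1 (Framing).** *If $\{A\}\,c\,\{A'\}$ is derivable and $a\ge0$, then so is $\{A+a\}\,c\,\{A'+a\}$.*

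*Proof.* Add $a$ to every potential in the derivation. All inequalities are preserved, in Prob because $\sum_ip_i=1$. In Call, the frame grows by $a$. The axiom for $\mathsf{abort}$ needs one extra weakening. ∎

We extend annotations to lists of commands.

- $A\Vdash[\,]$ holds if $A\succeq A_{\rm fin}$.
- $A\Vdash c::K$ holds if $\{A\}\,c\,\{A'\}$ is derivable for some $A'$ with $A'\Vdash K$.

By Weaken and transitivity, $A\succeq A_0$ and $A_0\Vdash K$ imply $A\Vdash K$.

A *budget* for $(K,\sigma)$ is a function $\Phi(\sigma,\cdot)$ such that $(\Gamma;\Phi)\Vdash K$ and $\sigma\in\Gamma$. The budget for $\bot$ is $0$. Budgets are non-negative and non-decreasing.

**Lemma A.2 (Preservation).** *Let $\varphi$ be a budget for $\kappa$, and let $(p_i,\kappa_i)_i$ be a move of $\kappa$. There are budgets $\varphi_i$ for $\kappa_i$ such that, for all $t_i\in[0,1]$ and $t=\sum_ip_it_i$,*

$$\varphi(t)\ge q(\kappa)\,t+\sum_ip_i\,\varphi_i(t_i). \tag{2}$$

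*Proof.* The claim is trivial for $\bot$. For a final configuration it holds because $A_{\rm fin}$ covers $f$.

Let $\kappa=(c::K,\sigma)$, and remove the trailing weakenings from the derivation for $c$. This keeps $\sigma$ in the context, can only decrease $\varphi$, and leaves a postcondition $A'$ with $A'\Vdash K$. So we may assume that $\{A\}\,c\,\{A'\}$ is the conclusion of the rule for $c$.

- *Tick and random commands.* The quantitative premise of the rule is (2). For a random command, the other premises give $(\Gamma;\Phi_i)\Vdash c_i::K$.
- *Skip, assignment, and successful assertion.* The postcondition gives the successor the same budget $\varphi$.
- *Abort and failed assertion.* We have $\varphi\ge0$.
- *Conditionals and sequence.* The premises give the successor the same budget $\varphi$.
- *Loop with body $c_1$.* We have $A\wedge e\Vdash c_1::c::K$ and $A\wedge\neg e\Vdash K$. In both cases the budget is unchanged.
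- *Call.* Validity of $\Delta$ and Lemma A.1 give $A\Vdash\mathcal D(P)::K$. ∎

*Proof of Theorem 6.1.* Fix a scheduler. Let $\mathcal F_n$ be generated by the history of the first $n$ moves, and put $q_n=q(\kappa_n)$. Each $\mathcal F_n$ is finite.

Start with $\varphi_0=\Phi(\sigma,\cdot)$ and apply Lemma A.2 along every history. This gives budgets $\varphi_n$ for $\kappa_n$, determined by $\mathcal F_n$. In particular, every reachable final configuration has a budget, so its state lies in $\Gamma'$.

Fix $m$. Let $H_m=\max_{n\le m}C_n$, and let $T$ be the first index at which this maximum is attained. The time $T$ need not be a stopping time. Define

$$t_n=\mathbb E[Z\,\mathbf 1_{T>n}\mid\mathcal F_n],\qquad s_{n+1}=\mathbb E[Z\,\mathbf 1_{T>n}\mid\mathcal F_{n+1}].$$

These variables lie in $[0,1]$ and satisfy $\mathbb E[s_{n+1}\mid\mathcal F_n]=t_n$ and $s_{n+1}\ge t_{n+1}$. By (2) and the monotonicity of budgets,

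$$\varphi_n(t_n)\ge q_nt_n+\mathbb E[\varphi_{n+1}(s_{n+1})\mid\mathcal F_n]\ge q_nt_n+\mathbb E[\varphi_{n+1}(t_{n+1})\mid\mathcal F_n].$$

Take expectations and sum over $n<m$. Since $t_0\le\mathbb E[Z]$, $\varphi_m\ge0$, and $q_n$ is $\mathcal F_n$-measurable,

$$\Phi(\sigma,\mathbb E[Z])\ge\varphi_0(t_0)\ge\sum_{n<m}\mathbb E[q_nt_n]=\mathbb E\Big[Z\sum_{n<T}q_n\Big]=\mathbb E[Z\,H_m].$$

As $0\le H_m\uparrow H$, monotone convergence gives the main inequality. Taking $Z=1$ bounds the expected peak.

For the tail bound, let $a=\Phi(\sigma,t)/t$, and suppose that $\pi=\mathbb P(H>a)\ge t$. Then $Z=(t/\pi)\mathbf 1_{H>a}$ has mean $t$, and $\mathbb E[ZH]>ta=\Phi(\sigma,t)$. This contradicts the main inequality. ∎

## B Proof of the completeness

### B.1 From configurations to derivations

**Lemma B.1.** *Let $\mathcal G$ be a set of configurations that is closed under successors. For $\kappa\in\mathcal G$, let $\Psi_\kappa:[0,1]\to\mathbb R_{\ge0}$ be non-decreasing. Suppose that every move of every $\kappa\in\mathcal G$ satisfies (2) with $\varphi=\Psi_\kappa$ and $\varphi_i=\Psi_{\kappa_i}$.*

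*Let $A_K$ have context $\{\sigma:(K,\sigma)\in\mathcal G\}$ and potential $\Psi_{(K,\sigma)}(t)$, extended by zero. Then $A_{[\,]}$ covers $f$, and $\vdash\{A_{c::K}\}\,c\,\{A_K\}$ for all $c$ and $K$. If all $\Psi_\kappa$ are polynomials of degree at most $k$, the derivations have degree $k$.*

*Proof.* Covering follows from (2) at final configurations. Let $\Delta$ consist of all specifications $P:(A_{\mathcal D(P)::K},A_K)$. We derive the triples relative to $\Delta$ by induction on $c$, treating assignments before samplings. Each relation $\succeq$ below follows from closure and (2).

- *Skip, abort, assertion, and assignment.* Weaken the axiom. We use, respectively, $A_{c::K}\succeq A_K$, non-negativity, $A_{c::K}\wedge e\succeq A_K$, and $A_{c::K}\succeq A_K[e/x]$.
- *Tick.* Apply Tick in the context of $A_{c::K}$, with premise (2). Then weaken the postcondition to $A_K$.
- *Random commands.* By closure, the context of $A_{c::K}$ is contained in that of each $A_{c_i::K}$. Restrict the inductive triples to it and apply Prob, with premise (2).
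- *Conditionals.* Use $A_{c::K}\wedge e\succeq A_{c_1::K}$ and $A_{c::K}\wedge\neg e\succeq A_{c_2::K}$. For the guard $\star$, use $A_{c::K}\succeq A_{c_i::K}$.
- *Sequence.* Use $A_{c::K}\succeq A_{c_1::c_2::K}$ and the two inductive triples.
- *Loop with body $c_1$.* The inductive triple for $c_1$ and the list $c::K$ has postcondition $A_{c::K}$. Since $A_{c::K}\wedge e\succeq A_{c_1::c::K}$, the annotation $A_{c::K}$ is an invariant. On exit, $A_{c::K}\wedge\neg e\succeq A_K$.
- *Call.* Use $A_{c::K}\succeq A_{\mathcal D(P)::K}$ and Call with frame $0$.

Taking $c=\mathcal D(P)$ shows that $\Delta$ is valid. None of the steps increases the degree. ∎

### B.2 The exact potential

For real $a$, put

$$F_\kappa(a)=\sup_S\mathbb E^S_\kappa[(H-a)^+].$$

Suppose that $\mathsf{peak}(\kappa)=F_\kappa(0)$ is finite. Then $F_\kappa$ is non-negative, convex, non-increasing, and $1$-Lipschitz. Since $H\ge0$, we have $F_\kappa(a)=F_\kappa(0)-a$ for $a\le0$.

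Consider a move $(p_i,\kappa_i)_i$ of $\kappa$, with cost $q$. If $H'$ is the peak of the run that starts at the successor, then $H=\max(0,q+H')$. A scheduler can play this move and then follow a separately chosen, nearly optimal scheduler after each outcome. Stopping times can be combined in the same way. Hence, for $a\ge0$,

$$F_\kappa(a)\ge\sum_ip_iF_{\kappa_i}(a-q),\qquad N(\kappa)\ge-q+\sum_ip_iN(\kappa_i). \tag{3}$$

In particular, finiteness of $\mathsf{peak}$ and finiteness of $N$ both pass to successors.

For $g:[0,\infty)\to\mathbb R_{\ge0}$ and $s\in[0,1]$, define

$$g^\sharp(s)=\inf_{a\ge0}\big(sa+g(a)\big),\qquad L_\kappa=F_\kappa^\sharp .$$

The function $L_\kappa$ is non-decreasing, and $0\le L_\kappa\le\mathsf{peak}(\kappa)$. For $a<0$ we have $sa+F_\kappa(a)\ge F_\kappa(0)$, so the infimum defining $L_\kappa$ may be taken over all real $a$. For a move with a single successor $\kappa'$, inequality (3) therefore gives

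$$L_\kappa(s)\ge qs+L_{\kappa'}(s). \tag{4}$$

*Proof of Theorem 7.1(1).* Let $\mathcal G$ consist of the configurations with finite expected peak, and let $\Psi_\kappa=L_\kappa$. For a move with one successor, (2) is (4). For a move with cost zero, $t=\sum_ip_it_i$, and any $a\ge0$, inequality (3) gives

$$ta+F_\kappa(a)\ge\sum_ip_i\big(t_ia+F_{\kappa_i}(a)\big)\ge\sum_ip_iL_{\kappa_i}(t_i).$$

Taking the infimum over $a$ proves (2). Lemma B.1 yields a derivation whose bound is at most $\mathsf{peak}(c,\sigma)$. Theorem 6.1 gives equality. ∎

### B.3 Polynomial potentials

We need a substitute for $\min(t,u)$ that is polynomial in $t$ and still jointly concave. It is constructed in Appendix C.

**Lemma B.2 (Concave kernel).** *There is an absolute constant $C$ with the following property. For every $k\ge2$ there are a smooth function $M$ on $[0,1]^2$ and numbers $\alpha\le1+C/k$ and $0\le\beta\le C/k$ such that:*

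1. *$M(\cdot,u)$ is a polynomial of degree at most $k$ for each $u$;*
2. *$M$ is jointly concave and is non-decreasing in $t$;*
3. *for all $t$, we have $M(t,0)=0$, $M(t,1)=t+\beta$, $\partial_uM(t,0)=\alpha$, and $\partial_uM(t,1)=0$.*

*For $k=2$ one can take $\alpha=24$ and $\beta=12$.*

*Proof of Theorem 7.1(2).* Put $\omega_t(s)=-\partial_u^2M(t,s)\ge0$. By interpolation at $k+1$ values of $t$, the coefficients of $M(\cdot,u)$ are smooth in $u$. So $\omega_t(s)$ is a polynomial of degree at most $k$ in $t$, with coefficients continuous in $s$. Integration by parts and property 3 give

$$\int_0^1\min(s,u)\,\omega_t(s)\,ds=M(t,u),\qquad\int_0^1\omega_t(s)\,ds=\alpha,\qquad\int_0^1s\,\omega_t(s)\,ds=t+\beta. \tag{5}$$

Let $g$ be non-negative, convex, non-increasing, and $1$-Lipschitz on $[0,\infty)$. Define

$$\Lambda_tg=\int_0^1g^\sharp(s)\,\omega_t(s)\,ds .$$

This is a non-negative polynomial of degree at most $k$ in $t\in[0,1]$, and it is monotone in $g$.

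We need a second formula for $\Lambda_t$. Let $g'$ be the right derivative and $g(\infty)$ the limit of $g$. Then

$$sa+g(a)=g(\infty)+\int_0^as\,db+\int_a^\infty(-g'(b))\,db .$$

The function $-g'$ takes values in $[0,1]$ and is non-increasing. Minimizing over $a$ therefore gives

$$g^\sharp(s)=g(\infty)+\int_0^\infty\min(s,-g'(b))\,db .$$

By Tonelli's theorem and (5),

$$\Lambda_tg=\alpha\,g(\infty)+\int_0^\infty M\big(t,-g'(b)\big)\,db. \tag{6}$$

In particular, $\Lambda_tg$ is non-decreasing in $t$.

Let $\mathcal G$ consist of the configurations with finite expected peak and finite deficit. Put

$$\Psi_\kappa(t)=\Lambda_tF_\kappa+\beta N(\kappa).$$

This is a non-negative, non-decreasing polynomial of degree at most $k$. We verify (2).

*One successor $\kappa'$.* By (4) and (5),

$$\Lambda_tF_\kappa\ge q(t+\beta)+\Lambda_tF_{\kappa'} .$$

By (3), $\beta N(\kappa)\ge-\beta q+\beta N(\kappa')$. The sum of these two inequalities is (2).

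*Cost zero.* Let $g=\sum_ip_iF_{\kappa_i}$ and $t=\sum_ip_it_i$. By (3), $F_\kappa\ge g$. Monotonicity of $\Lambda_t$, formula (6), and joint concavity give

$$
\begin{aligned}
\Lambda_tF_\kappa\ge\Lambda_tg&=\alpha\sum_ip_iF_{\kappa_i}(\infty)+\int_0^\infty M\Big(\sum_ip_it_i,\ \sum_ip_i\big(-F'_{\kappa_i}(b)\big)\Big)\,db\\
&\ge\sum_ip_i\,\Lambda_{t_i}F_{\kappa_i}.
\end{aligned}
$$

Adding $\beta N(\kappa)\ge\beta\sum_ip_iN(\kappa_i)$ proves (2).

Lemma B.1 now yields a derivation of degree $k$. Finally, $L_\kappa\le\mathsf{peak}(\kappa)$ and (5) imply

$$\Psi_\kappa(1)\le\alpha\,\mathsf{peak}(\kappa)+\beta N(\kappa).\qquad∎$$

## C Construction of the concave kernel

This appendix proves Lemma B.2. We write $D^2$ for the second derivative along a straight line, and dots for derivatives along that line. All constants implicit in $O(\cdot)$ are absolute.

### C.1 Degree two

For a constant $a$, define

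$$B_a(t,u)=t(3u^2-2u^3)+3t(1-t)u^2(1-u)^2+a(2u-u^2).$$

It satisfies property 3 with $\alpha=2a$ and $\beta=a$. It is non-decreasing in $t$, because

$$\partial_tB_a\ge3u^2-2u^3-3u^2(1-u)^2=u^3(4-3u)\ge0 .$$

Put $v=u(1-u)$, $s=1-2u$, and $z=1+(1-2t)s\in[0,2]$. Then

$$\partial_t^2B_a=-6v^2,\qquad\partial_t\partial_uB_a=6vz,\qquad\partial_u^2B_a=6ts+6t(1-t)(s^2-2v)-2a .$$

Completing the square and using $s^2-2v\le1$, we obtain

$$-D^2B_a\ge6(v\dot t-z\dot u)^2+\big(2a-6\,[z^2+ts+t(1-t)]\big)\dot u^2 .$$

The expression in square brackets is convex in $s$. It equals $4-6t+3t^2$ at $s=1$ and $3t^2$ at $s=-1$, so it is at most $4$. Thus $B_{12}$ is concave. This proves the lemma for $2\le k<56$, provided $C$ is large enough.

Since $v^2\dot t^2\le2(v\dot t-z\dot u)^2+8\dot u^2$, we also obtain

$$-D^2B_{17}\ge v^2\dot t^2+\dot u^2. \tag{7}$$

### C.2 A polynomial smoothing

Let $k\ge56$, $n=\lfloor k/7\rfloor$, and $\delta=1/n\le\frac18$. Define the polynomial $J$ of degree $7(n-1)$ by

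$$J(\cos\theta)=\gamma_n\left(\frac{\sin(n\theta/2)}{\sin(\theta/2)}\right)^{14}.$$

Choose $\gamma_n$ so that $J(U_1)$ is a probability density on the unit sphere in $\mathbb R^3$. Let $U$ have this density, and write $X=U_1=\cos\Theta$ with $\Theta\in[0,\pi]$, and $Y=U_2$. Then $|Y|\le\Theta$, and $Y$ is symmetric given $X$. Put $\mu=\mathbb E[X]\le1$.

The density of $\Theta$ is proportional to $J(\cos\theta)\sin\theta$. The quotient of sines has absolute value at most $\min(n,\pi/\theta)$, and it is at least $2n/\pi$ for $\theta\le\pi/n$. Before normalization, the total mass is therefore at least a constant times $n^{12}$, and the $j$-th moment is $O(n^{12-j})$ for $j\le10$. Hence

$$\mathbb E[\Theta^j]=O(\delta^j)\qquad(1\le j\le10). \tag{8}$$

For $|r|<1$, let $\rho_r=rX+\sqrt{1-r^2}\,Y$. In spherical coordinates about the axis $(r,\sqrt{1-r^2},0)$, the surface measure is $d\rho\,d\phi$. So $\rho_r$ has on $[-1,1]$ the density

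$$j_r(\rho)=\int_0^{2\pi}J\Big(r\rho+\sqrt{1-r^2}\sqrt{1-\rho^2}\cos\phi\Big)\,d\phi .$$

Odd powers of $\cos\phi$ integrate to zero. Thus $j_r$ is a polynomial in $\rho$ of degree at most $7(n-1)$.

Fix a smooth even function $\zeta\ge0$, supported in $[-1,1]$, with $\int\zeta^2=1$. Let $\psi$ vanish on $(-\infty,-\delta]$ and satisfy $\psi''(x)=\delta^{-1}\zeta(x/\delta)^2$. Then

$$0\le\psi'\le1,\qquad\psi(x)-\psi(-x)=x,\qquad\psi''=O(\delta^{-1}),\qquad\psi^{(4)}=O(\delta^{-3}),$$

and $\sqrt{\psi''}$ is $O(\delta^{-3/2})$-Lipschitz.

Define the smooth function

$$G(y,r)=\mathbb E[\psi(\rho_r-y)]\qquad(|y|\le1-4\delta,\ |r|<1).$$

It is non-increasing in $y$. On this range, $\partial_y^2G=\int_{-\delta}^{\delta}\psi''(x)\,j_r(y+x)\,dx$. So $G(\cdot,r)$ is a polynomial of degree at most $7n-5\le k$. Since $\rho_{-r}$ has the law of $-\rho_r$, we also have

$$G(y,r)=\mu r-y+G(-y,-r). \tag{9}$$

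### C.3 Two estimates

**Lemma C.1 (Almost convexity).** *Along every line, $D^2G\ge-O(\delta)\,\dot r^2$.*

*Proof.* By the symmetry of $Y$,

$$G=\mathbb E\big[\tfrac12\psi(x+z)+\tfrac12\psi(x-z)\big],\qquad x=rX-y,\quad z=|Y|\sqrt{1-r^2}.$$

Fix $X$ and $Y$. If $Y=0$, the integrand is convex, so assume $Y\ne0$. Differentiating $x$ and $z^2$ gives

$$\ddot x=0,\qquad z\dot z=-Y^2r\dot r,\qquad z\ddot z=-Y^2\dot r^2-\dot z^2 .$$

Let $a=\psi''(x+z)$ and $b=\psi''(x-z)$, and let $m$ be the mean of $\psi''$ on $[x-z,x+z]$. The second derivative of the integrand is

$$\tfrac12a(\dot x+\dot z)^2+\tfrac12b(\dot x-\dot z)^2+mz\ddot z\ \ge\ \Big(\frac{2ab}{a+b}-m\Big)\dot z^2-mY^2\dot r^2 .$$

Here we minimized over $\dot x$, and we read $0/0$ as $0$. Next,

$$\frac{a+b}2-\frac{2ab}{a+b}=\frac{(a-b)^2}{2(a+b)}\le(\sqrt a-\sqrt b)^2=O(z^2\delta^{-3}).$$

The trapezoid rule gives $\big|\frac{a+b}2-m\big|=O(z^2\delta^{-3})$. We also have $z^2\dot z^2\le Y^4\dot r^2$ and $m=O(\delta^{-1})$. The second derivative of the integrand is therefore at least

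$$-O\big(Y^4\delta^{-3}+Y^2\delta^{-1}\big)\,\dot r^2 .$$

Take expectations and apply (8). ∎

**Lemma C.2 (Decay near the boundary).** *If $-1+\delta\le r\le-1+2\delta$, then every partial derivative of $G$ of order $j\in\{0,1,2\}$ is $O(\delta^{5-j})$.*

*Proof.* Here $\delta\le1-r^2\le4\delta$. Thus $\partial_r\rho_r=O(\delta^{-1/2})$ and $\partial_r^2\rho_r=O(\delta^{-3/2})$. It follows that the partial derivatives of $\psi(\rho_r-y)$ of order $j\le2$ are $O(\delta^{-j})$.

They all vanish unless $\rho_r>y-\delta$, and $y-\delta\ge-1+3\delta\ge r+\delta$. On the other hand,

$$\rho_r-r\le(1-X)+2\sqrt\delta\,|Y|\le\tfrac12\Theta^2+2\sqrt\delta\,\Theta .$$

So they vanish unless $\Theta>\sqrt\delta/3$. By (8) for the tenth moment, this event has probability $O(\delta^5)$. ∎

### C.4 Enforcing concavity and the boundary values

Choose a smooth even function $\chi$ with values in $[0,1]$ such that $\chi(r)=1$ for $|r|\le1-2\delta$ and $\chi(r)=0$ for $|r|\ge1-\delta$. We can arrange that $\chi'=O(\delta^{-1})$ and $\chi''=O(\delta^{-2})$. For $|r|\le1$, put

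$$\widetilde G(y,r)=\chi(r)\,G(y,r)+(1-\chi(r))\,\mathbf 1_{r>0}\,(\mu r-y).$$

This function is smooth. In $y$ it is a non-increasing polynomial of degree at most $k$. Define

$$M_0(t,u)=\mu u-\tfrac12\,\widetilde G\big((1-4\delta)(2t-1),\ 2u-1\big).$$

Then $M_0$ is non-decreasing in $t$, and

$$M_0=\mu u\ \text{ near }u=0,\qquad M_0=(1-4\delta)t+\tfrac12(\mu-1+4\delta)\ \text{ near }u=1. \tag{10}$$

We bound $D^2M_0$ in three regions, with $r=2u-1$ and $v=u(1-u)$.

- If $|r|\le1-2\delta$, Lemma C.1 gives $D^2M_0\le O(\delta)\,\dot u^2$.
- If $1-2\delta\le|r|\le1-\delta$, then Lemma C.2, identity (9), and the product rule give $|D^2M_0|\le O(\delta^3)(\dot t^2+\dot u^2)$. In this region $v\ge\delta/4$.
- If $|r|\ge1-\delta$, then $D^2M_0=0$.

Hence there is a positive $\eta=O(\delta)$ such that $D^2M_0\le\eta\,(v^2\dot t^2+\dot u^2)$ on the whole square. By (7), the function

$$M=\frac{M_0+\eta B_{17}}{1-4\delta+\eta}$$

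is jointly concave. In $t$ it is a non-decreasing polynomial of degree at most $k$. By (10), it satisfies property 3 with

$$\alpha=\frac{\mu+34\eta}{1-4\delta+\eta},\qquad\beta=\frac{\frac12(\mu-1+4\delta)+17\eta}{1-4\delta+\eta}.$$

Since $\mu\le1$ and the denominator is at least $\frac12$, we have $\alpha\le1+O(\delta)$ and $\beta\le O(\delta)$. Concavity and $\partial_uM(t,1)=0$ make $M$ non-decreasing in $u$, so $\beta=M(0,1)\ge M(0,0)=0$. As $\delta=O(1/k)$, this proves Lemma B.2. ∎

## D Proof of the lower bounds

We use two classical facts about polynomials $P$ of degree at most $k$, where $k\ge1$.

- **Bernstein's theorem** [21]. There is an absolute constant $c_0>0$ such that $\max_{|x|\le1}\big|P(x)-|x|\big|\ge c_0/k$.
- **Markov's inequality** [20]. We have $\max_{[0,1]}|P'|\le2k^2\max_{[0,1]}|P|$.

In each part we read inequalities off an arbitrary derivation. Uses of Weaken preserve them, since a weakening can only discard potential along an execution.

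*Proof of Theorem 7.2(1).* Consider

$$\big((\mathsf{tick}(1);\mathsf{tick}(-1))\oplus_{1/2}\mathsf{skip}\big);\ \big(\mathsf{tick}(1)\oplus_{1/2}\mathsf{skip}\big).$$

The usage is non-negative. The peak is $0$ if both choices select $\mathsf{skip}$ and is $1$ otherwise, so its expectation is $\frac34$.

The state never changes. Let $P(t)$ be the potential between the two random commands. The rules for the second command give $P(\frac12t_1+\frac12t_2)\ge\frac12t_1$ for all $t_1,t_2\in[0,1]$. Hence $P(t)\ge\min(t,\frac12)$. Put

$$\eta_1=\max_t\,(P(t)-t)\ge0,\qquad\eta_2=P(1)-\tfrac12\ge0 .$$

Since $P$ is non-decreasing, $0\le P(t)-\min(t,\frac12)\le\max(\eta_1,\eta_2)$ for all $t$. We have $\min(t,\frac12)=\frac14(1+2t-|2t-1|)$, so Bernstein's theorem gives $\max(\eta_1,\eta_2)\ge c_0/(4k)$.

The potential before $\mathsf{tick}(-1)$ is non-decreasing and at least $P(t)-t$. Its value at weight $1$ is therefore at least $\eta_1$. Applying Prob with $t_1=t_2=1$ to the first command shows that the bound is at least

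$$\tfrac12(1+\eta_1)+\tfrac12\big(\tfrac12+\eta_2\big)\ge\tfrac34+\frac{c_0}{8k}.\qquad∎$$

*Proof of Theorem 7.2(2).* Fix the initial state, and hence $n$. The context of the loop invariant contains the state with $x=1$. By the triple for the loop body, it contains the corresponding states for all $0\le x\le n$.

Write the invariant as $W_x+tV_x$. Non-negativity and monotonicity give $W_x,V_x\ge0$. Apply Prob with weight $1$ on the allocating branch and weight $0$ on the freeing branch. For $0<x<n$ we obtain

$$2W_x-W_{x+1}-W_{x-1}\ge1+V_{x+1}-V_x .$$

Multiplying by $n-x$ and summing over $0<x<n$ yields

$$nW_1-(n-1)W_0-W_n\ge\frac{n(n-1)}2+\sum_{x=1}^nV_x-nV_1 .$$

Thus $W_1+V_1\ge(n-1)/2$. The first tick adds $1$ to the bound. ∎

*Proof of Theorem 7.2(3).* Consider

$$\big(\mathsf{skip}\oplus_\varepsilon\mathsf{tick}(-1)\big);\ \big(\mathsf{tick}(1)\oplus_\varepsilon\mathsf{skip}\big).$$

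Its expected peak is $\varepsilon^2$, and its usage is always at least $-1$.

Let $P$ again be the intermediate potential. For the second command, Prob with weights $1$ and $0$ gives $P(\varepsilon)\ge\varepsilon$. Since $\max_{[0,1]}|P|=P(1)$, Markov's inequality implies

$$\varepsilon\le P(0)+2k^2\varepsilon\,P(1).$$

The potential before $\mathsf{tick}(-1)$ is at least $P(0)$ at weight $0$, and hence also at weight $1$. The bound is therefore at least

$$\varepsilon P(1)+(1-\varepsilon)P(0)\ge\frac{2k^2\varepsilon P(1)+P(0)}{2k^2}\ge\frac{\varepsilon}{2k^2}.\qquad∎$$
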